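# The Sharp Error Floor of Temperature Scaling Attacks in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated clients can distort the confidence of a shared classifier by training at a non-standard softmax temperature. Lee et al. proved that FedAvg under this attack converges up to an error floor $O(\rho^2)$, where $\rho$ is an assumed bound on the gradient residual. We determine the worst-case floor up to absolute constants, for every assignment of client temperatures, every number of classes $C\ge3$, and every temperature at which the model is evaluated.

Suppose attackers of total weight $\alpha$ use temperature $\tau_a$, the logit Jacobian is bounded by $G$, and $\lambda=|\log\tau_a|\log C\le1$. The earlier theorem gives at best $O(\alpha G^2\lambda^2)$, while the true floor is $\Theta(\alpha^2G^2\lambda^2)$. Dividing the logits by one *effective temperature* changes no prediction and lowers the floor to $\Theta(\alpha^2G^2\lambda^4)$ on IID data. Heterogeneity $\gamma$ adds $\Theta(\alpha^2\gamma^2\min\{1,\lambda\log(9G/\gamma)\}^2)$, and the logarithm is necessary. Our lower bound holds even if the evaluation temperature is chosen after training. We also prove a lower bound against every defense that sees only client updates.

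## I. Introduction

Systems that escalate, abstain, or fall back to a safe mode act on a model's confidence as well as its label. In federated learning (FL), that confidence is shaped by clients whose training code the server cannot inspect.

The *Temperature Scaling Attack (TSA)* of Lee et al. [1] exploits this. A malicious client trains at its own softmax temperature and scales its learning rate in proportion. Their experiments show large calibration shifts at nearly unchanged accuracy. Their main theorem bounds the average squared gradient of the benign loss by the usual non-convex FL terms plus a floor $O(\rho^2)$, which further training does not remove.

That theorem leaves the size and meaning of the floor open. It has no lower bound, and its explicit estimate of $\rho$ grows with the logit norm. It also charges the attack for merely rescaling the logits, which affects no prediction and which a defender can undo.

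The difficulty is that an average of softmax maps at different temperatures is not a softmax map. Under non-IID data, these maps are also applied to different examples. We quantify both effects by extending the softmax to complex temperatures. A pole-free strip gives the upper bound, and the nearest pole gives the matching non-IID example. We make three contributions.

**A three-term floor:** We bound the floor at every evaluation temperature, with no bound on the logits (Theorem 1). One term can be removed by rescaling, one is of second order in the temperature spread, and one is caused by heterogeneity. The theorem also recovers the bound of [1] with a weaker step-size condition and the optimal residual constant.

**Matching lower bounds:** For every temperature assignment, one three-parameter network attains all three terms at all evaluation temperatures simultaneously (Theorem 2).

**Limits of defenses:** For $\tau_a\in[1/5,5]$, no update-based defense improves by more than a constant factor on the better of plain averaging and the known Byzantine-robust floor (Theorem 3).

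## II. Background and Related Work

### A. Convergence of Federated Averaging

Non-convex rates for FedAvg [2] are given in [3], [4], and our descent argument follows their pattern. Wang et al. [5] showed that unequal local training can make FedAvg optimize an unintended objective. Theorem 1(c) applies that viewpoint to temperatures. Ajalloeian and Stich [6] bound the floor of SGD in terms of a given gradient bias. Our task is to determine the bias that temperatures can produce.

### B. Error Floors under Attack

The closest result is [1, Theorem 1]. In the notation of Section IV, it bounds $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2$ by
$$
\frac{2(F(\theta_0)-\inf F)}{\beta ET}+O\Big(\rho^2+\frac{\beta L(\sigma^2+E\Gamma^2)}{M}+\beta^2L^2E^2(\Gamma^2+\sigma^2)\Big).\tag{1}
$$

For label poisoning, Peng et al. [7] show that the mean aggregator has a floor quadratic in the poisoned fraction, which is order-optimal under strong heterogeneity. Theorem 1(a) is an analogue with local steps. Karimireddy et al. [8] obtain the optimal floor against arbitrary Byzantine clients. Theorem 3 uses the two-instance indistinguishability method of that literature, with an adversary restricted to TSA. None of these results considers a rescaled model or derives a floor from the temperatures.

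### C. Temperature Scaling

Dividing logits by a scalar preserves predictions and is a standard calibration method [9]; Mattei and Loureiro [10] study its basic properties. Sao [11] uses complex singularities of the softmax to bound safe step sizes, with a strip whose width depends on the spread of the logit changes. In the log-temperature variable, we obtain a strip of width $\Theta(1/\log C)$ for all logits. The same scale appears in the bound of Reeb and Wolf on the variance of surprisal [12].

## III. Threat Model

**Goals and Capability.** We use the adversary of [1]. It aims to shift confidence, and it selects the temperature and learning rate of each client it controls. Temperatures are fixed over time and may differ between attackers.

**Assumptions.** Benign clients use temperature $1$, and the server is honest. Theorems 1 and 2 allow any number of attackers.

## IV. The Error Floor of the Attack

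This section identifies the objective that TSA optimizes, defines the quantities that separate it from a single-temperature objective, and states the convergence theorem.

### A. Rationale

Client $k\in[K]$ has weight $p_k>0$, distribution $\mathcal D_k$, and temperature $\tau_k>0$, with $\sum_kp_k=1$. The network has logits $\mathbf z(\theta;x)\in\mathbb R^C$, $C\ge2$, with Jacobian $\mathbf J$. Write $\mathbf p_\tau=\mathrm{softmax}(\mathbf z/\tau)$ and define
$$
\phi_\tau(\theta;\mathcal D)=\tau\,\mathbb E_{\mathcal D}[-\log(\mathbf p_\tau)_y],
\qquad
\nabla\phi_\tau=\mathbb E_{\mathcal D}[\mathbf J^\top(\mathbf p_\tau-\mathbf e_y)].
$$
All losses are assumed finite. Set
$$
f_k=\phi_1(\cdot;\mathcal D_k),\qquad
F_\tau=\sum_kp_k\phi_\tau(\cdot;\mathcal D_k),\qquad
\Phi=\sum_kp_k\phi_{\tau_k}(\cdot;\mathcal D_k).
$$

Here $F=F_1$ is the benign objective. More generally, $F_\tau$ is $\tau$ times the benign cross-entropy of the network $\mathbf z/\tau$, which predicts the same labels as $\mathbf z$. The factor $\tau$ prevents the gradient from vanishing trivially as $\tau\to\infty$.

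A TSA step with learning rate $\beta\tau_k$ is an SGD step of size $\beta$ on $\phi_{\tau_k}$. The attacked system therefore runs FedAvg on $\Phi$, and the question is how far $\nabla\Phi$ can be from $\nabla F_\tau$.

### B. Effective Temperature

Put $u_k=-\log\tau_k$ and $\Lambda=\log C$. Let $d_\omega(v)=\min\{1,\omega|v|\}$, which is subadditive in $v$. Define the truncated variance
$$
V=\min_u\sum_kp_k\,d_\Lambda(u_k-u)^2.\tag{2}
$$
Fix a minimizer $\bar u$ and call $\bar\tau=e^{-\bar u}$ the *effective temperature*. The number $\bar u$ is Huber's skipped mean [13] of the $u_k$. It does not depend on the data, and $\bar\tau$ is a weighted geometric mean of some of the $\tau_k$ (Appendix B).

Let $\bar{\mathcal D}_k$ be the normalized $p$-weighted mixture of the distributions of all clients with temperature $\tau_k$. With $G$ as in Assumption 1 below, let $\gamma\in[0,3G]$ satisfy
$$
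\|\nabla\phi_\tau(\theta;\bar{\mathcal D}_k)-\nabla F_\tau(\theta)\|\le\gamma\qquad\text{for all }k,\theta,\tau.\tag{3}
$$
This imposes no restriction, since $\gamma=3G$ is always valid. IID data give $\gamma=0$. If the logits are linear in $\theta$, then $\nabla\phi_\tau(\theta;\mathcal D)=\nabla\phi_1(\theta/\tau;\mathcal D)$, so it suffices to check (3) at $\tau=1$.

Finally, define
$$
\Omega=\Lambda\log\frac{9G}{\gamma},\qquad W=\min_u\sum_kp_k\,d_\Omega(u_k-u),
$$
$$
\boxed{R(\tau)=G\,d_\Lambda\big(\log(\tau/\bar\tau)\big)+GV+\gamma W,}\tag{4}
$$
with $\gamma W=0$ when $\gamma=0$. We show that the worst-case floor for $F_\tau$ is $\Theta(R(\tau)^2)$.

### C. Theoretical Convergence Analysis

In round $t$, client $k$ starts from $\theta_t$ and takes $E$ local steps, producing a displacement $\Delta_k$. The server sets $\theta_{t+1}=\theta_t+\mathcal A_t[\{\Delta_k\}]$. We collect the conditions of [1], including those in its appendix.

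**Assumption 1 (Smoothness).** Each $f_k$ is $L$-smooth. The logits are twice continuously differentiable in $\theta$, with $\|\mathbf J\|\le G(x)$ and $\sum_j\|\nabla^2z_j\|\le H(x)$. For every client, $\mathbb E_{\mathcal D_k}G(x)^2\le G^2$ and $\mathbb E_{\mathcal D_k}H(x)\le H$.

**Assumption 2 (Stochastic gradients).** Each local step uses an independent batch whose weighted empirical distribution has mean $\mathcal D_k$. Single examples and full batches are both allowed. At temperature $1$, the batch gradient has variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $\theta$, $\sum_kp_k\|\nabla f_k(\theta)-\nabla F(\theta)\|^2\le\Gamma^2$.

**Assumption 4 (Coupling).** Client $k$ has learning rate $\beta\tau_k$.

**Assumption 5 (Aggregation).** The map $\mathcal A_t$ is independent of the batches and of the past. For fixed vectors $v_k$, its output has mean $\bar v=\sum_kp_kv_k$ and variance at most $\frac{c_s}{M}\sum_kp_k\|v_k-\bar v\|^2$, where $c_s,M\ge1$. Moreover, $p_k\le c_s/M$.

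Typically $M$ is the number of sampled clients. The condition on $p_k$ is not stated in [1], but some such condition is needed for batch noise to shrink by a factor $M$. It can always be met by lowering $M$.

As in [1], let $\rho_k^2$ bound $\mathbb E_{\mathcal D_k}\|\mathbf J^\top(\mathbf p_{\tau_k}-\mathbf p_1)\|^2$ for all $\theta$. Write
$$
\rho^2=\sum_kp_k\rho_k^2,\qquad\bar\rho=\sum_kp_k\rho_k\le\rho,\qquad S^2=\Gamma^2+\rho^2+\frac{\sigma^2}{E}.
$$
Let $\tau_{\min}=\min_k\tau_k$ and $L_*=\max\{L,\ G^2/(2\tau_{\min})+H\}$. The stability condition of [1] requires $\beta EL_*$ to be small.

**Theorem 1 (Convergence at every evaluation temperature).** *Under Assumptions 1–5, let $(\Psi,B,L')$ be one of the following:*

*(a) $(F,\ \bar\rho,\ L)$;*

*(b) $(F_\tau,\ 32R(\tau),\ L')$ for any $\tau>0$, where $L'\ge L_*$ is a smoothness constant of $F_\tau$. One may take $L'=L_*$ if $\tau=1$ or $\tau\ge\tau_{\min}$;*

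*(c) $(\Phi,\ 0,\ L_*)$.*

*There are constants $c_0\in(0,1/4]$ and $c_1$, depending only on $c_s$, such that whenever $\kappa=\beta EL'\le c_0$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Psi(\theta_t)\|^2
\le\frac{2(\Psi(\theta_0)-\inf\Psi)}{\beta ET}+\frac{(B+10\kappa S)^2}{1-8\kappa^2}+\frac{c_1\kappa S^2}{M}.\tag{5}
$$

As $\beta\to0$ and $\beta T\to\infty$, the right side tends to the floor $B^2$.

Part (a) implies (1), because the middle term is at most $4\rho^2+400\kappa^2S^2$. Its step-size condition does not involve the temperatures. Part (c) shows that the attacked system optimizes $\Phi$ with no floor. Part (b) is the main new bound. At $\tau=1$ it controls the same quantity as (1), and at $\tau=\bar\tau$ the first term of (4) disappears. The proofs are in Appendices A–C.

## V. Worst-Case Evaluation

We next test Theorem 1 against explicit instances. Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

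### A. Overall Tightness

**Theorem 2 (Matching lower bound).** *Fix $C\ge3$, any weights and temperatures, $G>0$, and $\gamma\in[0,3G]$. There are a network with at most three parameters and finitely supported client distributions, satisfying Assumptions 1–3 and (3) with these $G,\gamma$ and with $\Gamma\le\gamma$, for which the following holds.*

*Start from $\theta_0=0$, with any fixed $E$, batch scheme, and admissible aggregator. Let $T\to\infty$ with $\beta^2T\to0$. Then*
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F_\tau(\theta_t)\|^2\ge cR(\tau)^2\quad\text{for every }\tau>0,
$$
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\inf_{\tau>0}\|\nabla F_\tau(\theta_t)\|^2\ge cR(\bar\tau)^2.
$$
*If $\gamma=0$, the data are IID, the logits are affine, and $C=2$ is also allowed.*

*Separately, given any $\rho_k\ge0$ that vanish when $\tau_k=1$, there is an affine instance with these residual bounds on which $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\to\bar\rho^2$.*

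The schedule $\beta=T^{-2/3}$ satisfies the hypothesis and makes the right side of (5) tend to $B^2$. Hence the floor in part (b) is optimal up to a constant, and the floor in part (a) is exactly optimal. The second display shows that the data-independent choice $\bar\tau$ is as good in the worst case, up to a constant, as a temperature chosen with full knowledge of the data and the iterate. The proof is in Appendices D–F.

### B. Sensitivity Analysis

Suppose attackers of total weight $\alpha\le1/2$ share one temperature $\tau_a$, and put $\lambda=\Lambda|\log\tau_a|$. Minimizing (2) for each choice of which group is truncated gives
$$
V=\alpha\min\{1,(1-\alpha)\lambda^2\}.
$$
We may take $\bar\tau=\tau_a^{\alpha}$ if $(1-\alpha)\lambda^2\le1$, and $\bar\tau=1$ otherwise. Subadditivity gives $W=\alpha\, d_\Omega(\log\tau_a)$. Since $\gamma\log(9G/\gamma)\le9G/e$, we obtain
$$
R(1)\asymp\alpha G\min\{1,\lambda\},\qquad
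R(\bar\tau)\asymp\alpha G\min\{1,\lambda\}^2+\alpha\gamma\min\Big\{1,\lambda\log\frac{9G}{\gamma}\Big\}.
$$

For comparison, the worst-case value of an attacker's $\rho_k$ is of order $G\min\{1,\lambda\}$, by (6) and (11) below. For $\lambda\le1$, the floors are as follows.

| Objective and analysis | Floor |
|---|---|
| $F$, explicit estimate of [1], logit norm at most $Z$ | $O(\alpha G^2Z^2(1/\tau_a-1)^2)$ |
| $F$, bound (1) with the sharp value of $\rho$ | $O(\alpha G^2\lambda^2)$ |
| $F$, this work | $\Theta(\alpha^2G^2\lambda^2)$ |
| $F_{\bar\tau}$, IID data | $\Theta(\alpha^2G^2\lambda^4)$ |
| $F_{\bar\tau}$, general data | $\Theta\big(\alpha^2G^2\lambda^4+\alpha^2\gamma^2\min\{1,\lambda\log(9G/\gamma)\}^2\big)$ |

**When is the attack only a rescaling?** On IID data, rescaling removes all but a vanishing fraction of the worst-case floor exactly when $|\log\tau_a|=o(1/\log C)$. The main tables of [1] have $C\ge10$ and $|\log\tau_a|\ge\log2$, so $\lambda>1$ and rescaling gains at most a constant in the worst case. This is consistent with their finding that post-hoc temperature scaling is an incomplete remedy.

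**What does heterogeneity change?** It restores a first-order effect. A gradient gap of size $\gamma$ can vary with log-temperature at rate $\gamma\log C\log(9G/\gamma)$. Theorem 2 shows that both logarithms are needed.

### C. Evaluation against Defenses

Now let the server be any randomized procedure that adaptively sends models to clients, observes their full-batch updates, and outputs $\hat\theta$. It knows the network but has no data of its own.

**Theorem 3 (Arbitrary update-based defenses).** *Fix $C\ge2$, $G,\Gamma>0$, a set of clients of weight $\alpha\in(0,1/2]$, and $\tau_a\in[1/5,5]$. There are two instances satisfying Assumptions 1–4, one benign and one in which this set uses $\tau_a$, such that every server has*
$$
\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\min\big\{\alpha^2G^2\min\{1,\lambda\}^2,\ \alpha\Gamma^2\big\}
$$
*on at least one of them.*

FedAvg attains the first branch by Theorem 1. For equal weights and $\alpha$ bounded away from $1/2$, the method of [8] has floor $O(\alpha\zeta^2)$ for the honest clients' smooth objective, where $\zeta^2$ is their gradient heterogeneity. In our setting $\zeta^2\le2\Gamma^2$, and by Cauchy–Schwarz the honest gradient is within $2\sqrt\alpha\,\Gamma$ of $\nabla F$. That method therefore attains the second branch. Theorem 3 is proved in Appendix G.

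## VI. Discussion

**Interpretation.** The first term of (4) is the part of the attack that a scalar correction can undo. The other two terms measure how far mixed-temperature training can be from benign training at any temperature.

**Limitations.** Like (1), our results concern stationarity, and they do not bound test accuracy or calibration error. We claim optimality for the floors but not for the vanishing terms of (5). The worst case ranges over all finite $L$ and $H$. In particular, the instance attaining $\gamma W$ is non-convex, may have large curvature, and requires $C\ge3$.

**Future Work.** Time-varying temperatures and adaptive local optimizers remain open, since neither reduces directly to a fixed objective $\Phi$.

## VII. Conclusion

We replaced the residual in the convergence theorem for TSA by an explicit floor that is tight for every temperature assignment and every evaluation temperature. On IID data, a mild attack equals benign training at an effective temperature up to second order. Stronger attacks and heterogeneous data can leave a first-order error that no choice of temperature removes.

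## Ethics Considerations

We analyze a published attack using synthetic instances only. The results tell defenders what rescaling and update filtering can guarantee.

# Appendix: Additional Theoretical Details

We write $u=-\log\tau$ throughout, and $\mathrm i$ is the imaginary unit.

### A. Softmax at Complex Temperatures

**Lemma 1.** *For every $\mathbf z\in\mathbb R^C$, the map $P(u)=\mathrm{softmax}(e^u\mathbf z)$ is holomorphic on $|\mathrm{Im}\,u|\le1/(4\Lambda)$ and satisfies $\|P(u)\|_1\le2$ there. For real arguments,*
$$
\|P'(u)\|\le8\Lambda,\qquad\|P''(u)\|\le64\Lambda^2,\qquad\|P(u)-P(u')\|\le8\,d_\Lambda(u-u').\tag{6}
$$

*Proof.* Shift $\mathbf z$ so that its largest entry is $0$. For $u=x+\mathrm iy$ in the strip, put $t_j=-z_je^x\cos y\ge0$, $Z=\sum_je^{-t_j}\ge1$, and $w_j=e^{-t_j}/Z$. Then
$$
P_j(u)=\frac{w_je^{-\mathrm it_j\tan y}}{\sum_lw_le^{-\mathrm it_l\tan y}}.
$$
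The entropy of $w$ equals $\sum_jw_jt_j+\log Z$, so $\sum_jw_jt_j\le\Lambda$. The denominator therefore differs from $1$ by at most $\Lambda|\tan y|\le2\Lambda|y|\le1/2$. This proves the first claim.

Cauchy's estimates on disks of radius $1/(4\Lambda)$ give the derivative bounds. The last bound also uses that two probability vectors are at distance at most $\sqrt2$. ∎

### B. Magnitude of the Aggregate Residual

**Proposition 1.** *For all $\theta$ and $\tau$, $\|\nabla\Phi(\theta)-\nabla F_\tau(\theta)\|\le32R(\tau)$.*

*Proof.* Fix $\theta$ and let $h_k(u)=\nabla\phi_{e^{-u}}(\theta;\bar{\mathcal D}_k)-\nabla F_{e^{-u}}(\theta)$. Pooling clients of equal temperature changes neither $\Phi$ nor $F_\tau$. Hence $\sum_kp_kh_k\equiv0$ and
$$
\nabla\Phi-\nabla F_\tau=\mathbb E\Big[\mathbf J^\top\Big(\sum_kp_kP(u_k)-P(u)\Big)\Big]+\sum_kp_kh_k(u_k),\tag{7}
$$
where the expectation is under $\sum_kp_k\mathcal D_k$.

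*Temperature spread.* The objective in (2) is continuous, is less than $1$ at each $u_k$, and equals $1$ outside a compact set. So $\bar u$ exists and $\mathcal N=\{k:\Lambda|u_k-\bar u|<1\}$ is nonempty.

The quadratic $\sum_{k\in\mathcal N}p_k\Lambda^2(u_k-u)^2+\sum_{k\notin\mathcal N}p_k$ dominates that objective and agrees with it at $\bar u$. Thus $\bar u$ also minimizes the quadratic, which gives $\sum_{k\in\mathcal N}p_k(u_k-\bar u)=0$.

For $k\in\mathcal N$, expand $P(u_k)$ to first order at $\bar u$. The linear terms cancel in the weighted sum, and each remainder is at most $32\Lambda^2(u_k-\bar u)^2$. For $k\notin\mathcal N$, use $\|P(u_k)-P(\bar u)\|\le\sqrt2$. Therefore
$$
\Big\|\sum_kp_kP(u_k)-P(\bar u)\Big\|\le32V.\tag{8}
$$
By (6), the first term of (7) has norm at most $32GV+8G\,d_\Lambda(u-\bar u)$.

*Heterogeneity.* If $\gamma=0$, the second term vanishes. Otherwise, Lemma 1 extends $h_k$ holomorphically to the strip with norm at most $6G$, while (3) bounds it by $\gamma$ on the real line. Hadamard's three-lines theorem, applied to each unit linear functional of $h_k$, gives
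$$
\|h_k(x+\mathrm iy)\|\le\gamma^{1-4\Lambda|y|}(9G)^{4\Lambda|y|}=\gamma e^{4\Omega|y|}.
$$
Since $\Omega\ge\Lambda$, we may apply Cauchy's estimate with radius $1/(4\Omega)$. It gives $\|h_k'\|\le4e\gamma\Omega$ on $\mathbb R$, so $\|h_k(v)-h_k(v')\|\le11\gamma\, d_\Omega(v-v')$.

Let $v'$ be the minimizer defining $W$. Then
$$
\Big\|\sum_kp_kh_k(u_k)\Big\|=\Big\|\sum_kp_k\big(h_k(u_k)-h_k(v')\big)\Big\|\le11\gamma W.\qquad∎
$$

### C. Proof of Theorem 1

As in [1], the Hessian of the per-example loss in $\phi_\tau$ is
$$
\tau^{-1}\mathbf J^\top(\mathrm{diag}\,\mathbf p_\tau-\mathbf p_\tau\mathbf p_\tau^\top)\mathbf J+\sum_j(\mathbf p_\tau-\mathbf e_y)_j\nabla^2z_j.
$$
The covariance matrix has norm at most $1/2$, so $\phi_\tau(\cdot;\mathcal D_k)$ is $(G^2/(2\tau)+H)$-smooth. In all three cases, $\Psi$ is therefore $L'$-smooth and $L'\ge L$.

Let $m_k=\nabla\phi_{\tau_k}(\cdot;\mathcal D_k)$. For all $\theta,w_1,\dots,w_K$,
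$$
\Big\|\sum_kp_km_k(w_k)-\nabla\Psi(\theta)\Big\|\le B+L'\Big(\sum_kp_k\|w_k-\theta\|^2\Big)^{1/2}.\tag{9}
$$
In case (a), this follows from $\|m_k-\nabla f_k\|\le\rho_k$ and the smoothness of $f_k$. In cases (b) and (c), it follows from $\sum_kp_km_k=\nabla\Phi$, the $L_*$-Lipschitz continuity of $m_k$, and Proposition 1.

*Notation.* Condition on $\theta_t=\theta$. Define local iterates for all clients, sampled or not, by $w_{k,0}=\theta$ and
$$
w_{k,e+1}=w_{k,e}-\beta\big(m_k(w_{k,e})+n_{k,e}\big).
$$
The $n_{k,e}$ are martingale differences in $e$, independent across $k$, with second moments at most $2\sigma^2+2\rho_k^2$.

Let $\mu_k$ and $N_k$ be the averages over $e<E$ of $m_k(w_{k,e})$ and $n_{k,e}$, and let $\mu=\sum_kp_k\mu_k$. Write $|X|^2=\mathbb E\|X\|^2$ and $|X_\bullet|_p^2=\sum_kp_k|X_k|^2$. Orthogonality gives
$$
\Big|\sum_{e'<e}n_{\bullet,e'}\Big|_p\le\sqrt2ES,\qquad|N_\bullet|_p\le\sqrt2S,\qquad\Big|\sum_kp_kN_k\Big|^2\le\frac{2c_sS^2}{M}.
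$$

*Local drift.* Let $D=\max_{e<E}|w_{\bullet,e}-\theta|_p$. Then
$$
|m_\bullet(w_{\bullet,e})-\nabla F(\theta)|_p\le\rho+LD+\Gamma\le Y,\qquad Y:=\sqrt2S+L'D.
$$
Averaging gives $|\mu_\bullet-\nabla F(\theta)|_p\le Y$ and $\|\nabla F(\theta)\|\le|\mu|+Y$. Summing the local steps now yields $D\le\beta E(|\mu|+2Y+\sqrt2S)$. For $\kappa\le1/4$, this implies
$$
L'D\le2\kappa(|\mu|+5S).
$$

*Variance terms.* Write $\theta_{t+1}=\theta-\beta EX$. Assumption 5 gives $\mathbb EX=\mathbb E\mu$ and
$$
|X|^2\le2|\mu|^2+\frac{4c_sS^2}{M}+\frac{c_s}{M}(Y+\sqrt2S)^2\le c_1\Big(|\mu|^2+\frac{S^2}{M}\Big),
$$
because $Y+\sqrt2S\le|\mu|+6S$.

*Descent.* Put $a=\nabla\Psi(\theta)$ and $B'=B+10\kappa S$. By (9), $|\mu-a|\le B'+2\kappa|\mu|$. Smoothness and the identity $-2\,\mathbb E\langle a,\mu\rangle=|\mu-a|^2-\|a\|^2-|\mu|^2$ give
$$
\frac{2\big(\mathbb E\Psi(\theta_{t+1})-\Psi(\theta)\big)}{\beta E}\le-\|a\|^2-(1-c_1\kappa)|\mu|^2+(B'+2\kappa|\mu|)^2+\frac{c_1\kappa S^2}{M}.
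$$
Take $c_0=\min\{1/4,1/(2c_1)\}$. By Cauchy–Schwarz, $(B'+2\kappa|\mu|)^2\le B'^2/(1-8\kappa^2)+|\mu|^2/2$. Hence
$$
\mathbb E\Psi(\theta_{t+1})\le\Psi(\theta)-\frac{\beta E}{2}\Big(\|\nabla\Psi(\theta)\|^2-\frac{B'^2}{1-8\kappa^2}-\frac{c_1\kappa S^2}{M}\Big).\tag{10}
$$
Taking expectations and summing over $t$ proves (5). ∎

### D. Two Inputs That Defeat Every Temperature

All our instances have logits $(a,0,\dots,0)$ and labels in $\{1,2\}$. Put $\Lambda_0=\log(C-1)$ and $s(x)=1/(1+e^{-x})$. The predicted probability of class $1$ is $s_\tau(a)=s(a/\tau-\Lambda_0)$. If label $1$ has probability $y$, the loss in $\phi_\tau$ is strictly convex in $a$, with derivative $s_\tau(a)-y$.

Define $q(v)=s(e^v-\Lambda_0)$, so that $s_\tau(e^b)=q(b+u)$. The function $q$ is increasing, and by (6) it is $8\Lambda$-Lipschitz. Let $\bar q(b)=\sum_kp_kq(b+u_k)$.

**Lemma 2.** *For $C\ge2$, there are $b_0,b_1\in\mathbb R$ such that the errors $r_j(u)=\bar q(b_j)-q(b_j+u)$ satisfy*
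$$
|r_0(u)|+|r_1(u)|\ge c\big(V+d_\Lambda(u-\bar u)\big)\qquad\text{for all }u.
$$

*Proof.* With $t=e^v$, set
$$
\zeta(v)=(\log q')'(v)=1-t\tanh\frac{t-\Lambda_0}{2}.
$$
We have $\zeta\ge1$ for $t\le\Lambda_0$. For $t>\Lambda_0$, $\zeta$ is less than $1$ and strictly decreasing.

Let $v_0=\log(\Lambda_0+1)$ and $\delta=\log\frac{\Lambda_0+2}{\Lambda_0+1}\asymp1/\Lambda$. The interval on which $\Lambda_0+\frac12\le t\le\Lambda_0+3$ contains $[v_0-c/\Lambda,\ v_0+\delta+c/\Lambda]$. On that interval, $t\asymp\Lambda$, $q'\asymp\Lambda$, and
$$
\zeta'\le-\tfrac12t^2\,\mathrm{sech}^2\tfrac{t-\Lambda_0}{2}\le-c\Lambda^2.
$$
Since $q$ is increasing, the bound on $q'$ gives
$$
|q(v)-q(v_0)|\ge c\,d_\Lambda(v-v_0)\qquad\text{for all }v.\tag{11}
$$

Put $A=q'(v_0+\delta)/q'(v_0)\asymp1$ and $I(v)=q(v+\delta)-Aq(v)$. Then
$$
I'(v)=Aq'(v)\Big[\exp\Big(\int_0^\delta\big(\zeta(v+w)-\zeta(v_0+w)\big)dw\Big)-1\Big].
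$$
The integral has the sign of $v_0-v$ for every $v$. Its magnitude is at least $c\Lambda|v-v_0|$ when $|v-v_0|\le c/\Lambda$. Integrating $I'$ gives
$$
I(v_0)-I(v)\ge c\,d_\Lambda(v-v_0)^2\qquad\text{for all }v.
$$

The functions $q$ and $\bar q$ have the same range, so we can choose $b_0$ with $\bar q(b_0)=q(v_0)$. Let $b_1=b_0+\delta$ and $u_*=v_0-b_0$. Then $r_0(u_*)=0$, and (11) gives $|r_0(u)|\ge c\,d_\Lambda(u-u_*)$. Moreover,
$$
r_1(u_*)=r_1(u_*)-Ar_0(u_*)=\sum_kp_k\big[I(v_0+u_k-u_*)-I(v_0)\big]\le-cV.
$$
By (6), $|r_1(u)|\ge cV-8d_\Lambda(u-u_*)$. Combining the two bounds gives $|r_0(u)|+|r_1(u)|\ge c(V+d_\Lambda(u-u_*))$.

Finally, (8) gives $|r_0(\bar u)|\le32V$, so $d_\Lambda(\bar u-u_*)\le cV$. Subadditivity of $d_\Lambda$ completes the proof. ∎

### E. Similar Clients with a Fast Temperature Response

**Lemma 3.** *Let $C\ge3$ and $\gamma W>0$. There are finitely supported real signed measures $\nu_k$ on $\mathbb R$, of total variation at most $1$, such that the functions $h_k(u)=\int q(b+u)\,d\nu_k(b)$ satisfy*
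$$
\sum_kp_kh_k\equiv0,\qquad\sup_u|h_k(u)|\le\frac{\gamma}{2G},\qquad\sum_kp_kh_k(u_k)\ge\frac{c\gamma W}{G}.
$$

*Proof.* We first build a narrow bump from translates of $q$, and then center one bump at each client's temperature.

*The nearest pole.* The poles of $q$ solve $e^v=\Lambda_0+(2j+1)\pi\mathrm i$ with $j\in\mathbb Z$. Since $C\ge3$, we have $\Lambda_0\ge\max\{\log2,\Lambda/2\}$. Let $y_1=\arg(\Lambda_0+2\pi\mathrm i)<\pi/2$.

The strip $0\le\mathrm{Im}\,v\le y_1$ contains exactly one pole, $v_p=\log(\Lambda_0+\pi\mathrm i)$. Its residue is $1/(\Lambda_0+\pi\mathrm i)$, and $\mathrm{Im}\,v_p\le\pi/\Lambda_0\le2\pi/\Lambda$. In this strip, $q$ stays bounded as $|\mathrm{Re}\,v|\to\infty$.

On the upper edge, $e^v-\Lambda_0=(x-1)\Lambda_0+2\pi\mathrm ix$ for some $x>0$. This point is at distance at least $(\log2)/4$ from every pole of $s$: use its imaginary part if $|x-1|\le1/4$, and its real part otherwise. Hence $|q|\le c$ on the upper edge.

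*A narrow bump.* Take the modulated Fejér kernel
$$
\psi(w)=\Big(\int_0^1e^{-2\mathrm iwx}dx\Big)^2=e^{-2\mathrm iw}\Big(\frac{\sin w}{w}\Big)^2.
$$
It is entire, and $|\psi(x+\mathrm iy)|\le e^{4\max\{y,0\}}\min\{1,x^{-2}\}$. Cauchy's estimate gives $|\psi'(x+\mathrm iy)|\le c/(1+x^2)$ for $y\le0$.

For real $n\ge1$, put $\omega=n\Lambda$ and define, for real $u$,
$$
U(u)=\frac{\Lambda_0+\pi\mathrm i}{2\pi\mathrm i}\int_{\mathbb R}q(v)\,\psi\big(\omega(u+v_p-v)\big)\,dv.
$$
Substituting $v=b+u$ expresses $U(u)$ as the integral of $q(b+u)$ against a fixed complex measure in $b$. That measure has total variation at most $ce^{8\pi n}$.

Now move the contour to $\mathrm{Im}\,v=y_1$. The residue theorem gives
$$
U(u)=\psi(\omega u)+\vartheta(u),
$$
where $\vartheta$ is the same expression integrated along the upper edge. There the argument of $\psi$ has negative imaginary part, so $|\vartheta|\le c\Lambda/\omega$ and $|\vartheta'|\le c\Lambda$. Consequently,
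$$
|U|\le c,\qquad|\vartheta(u)-\vartheta(0)|\le\frac cn\,d_\omega(u).\tag{12}
$$

*Placing the bumps.* Let $u_{\rm med}$ be a $p$-weighted median of the $u_k$. Put $\varepsilon_k=\mathrm{sign}(u_k-u_{\rm med})$ when $u_k\ne u_{\rm med}$. Give the remaining clients a common value $\varepsilon_k\in[-1,1]$ such that $\sum_kp_k\varepsilon_k=0$; the median property makes this possible.

Let $[x]$ denote $x$ clipped to $[-1,1]$, and let $\chi=(\sin x/x)^2$. We have
$$
1-\chi\cos2x\ge1-\chi\ge c[x]^2,\qquad\big|\chi\sin2x-2[x]\big|\le c[x]^2.
$$
So there is an absolute constant $A_0$ such that, for all real $x$ and $|\varepsilon|\le1$,
$$
\mathrm{Re}\big[(A_0+\mathrm i\varepsilon)(1-\psi(-x))\big]=A_0(1-\chi\cos2x)+\varepsilon\chi\sin2x\ge2\varepsilon[x].\tag{13}
$$

Define $g_k(u)=\mathrm{Re}[(A_0+\mathrm i\varepsilon_k)U(u-u_k)]$ and $\tilde g_k=g_k-\sum_jp_jg_j$. Apply (12) and (13) with $x=\omega(u_k-u_j)$, and symmetrize in $j,k$. Since $\varepsilon_k$ is nondecreasing in $u_k$,
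$$
\sum_kp_k\tilde g_k(u_k)=\sum_{j,k}p_jp_k\big(g_k(u_k)-g_k(u_j)\big)\ge\sum_{j,k}p_jp_k\Big(|\varepsilon_k-\varepsilon_j|-\frac cn\Big)d_\omega(u_k-u_j).
$$

Let $W'=\sum_kp_kd_\omega(u_k-u_{\rm med})$. If $\varepsilon_j\ne\varepsilon_k$, the median lies between $u_j$ and $u_k$, so $d_\omega(u_k-u_j)\ge d_\omega(u_k-u_{\rm med})$. Also $\sum_jp_j|\varepsilon_k-\varepsilon_j|\ge|\varepsilon_k|$. The terms containing $|\varepsilon_k-\varepsilon_j|$ therefore sum to at least $W'$. By subadditivity, the subtracted terms sum to at most $2cW'/n$. Thus $\sum_kp_k\tilde g_k(u_k)\ge W'/2$ once $n$ is at least an absolute constant $n_0$.

*Normalization.* Choose $n=\max\{n_0,\frac1{8\pi}\log(9G/\gamma)\}$. Then $e^{8\pi n}\le cG/\gamma$ and $W'\ge W/(8\pi)$. Multiply every $\tilde g_k$ by a sufficiently small absolute constant times $\gamma/G$. The resulting functions have supremum norm at most $\gamma/(4G)$, and their measures have all the required properties except finite support.

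Push these measures forward under one common rounding map onto a sufficiently fine and wide finite grid. This preserves their zero weighted sum and does not increase total variation. Since $q$ is bounded and Lipschitz, the functions change by an arbitrarily small amount, uniformly in $u$. ∎

### F. Proof of Theorem 2

*The instance.* Let $\theta=(\theta^{(0)},\theta^{(1)},\theta^{(2)})$. Client $k$ has the following inputs.

- For $j=0,1$, an input of probability $1/3$ with $a=e^{b_j}+G\theta^{(j)}$. Its label is $1$ with probability $\bar q(b_j)$.
- For each $b$ and each sign, an input of probability $\nu_k^\pm(\{b\})/3$ with $a=e^b\pm G\epsilon\tanh(\theta^{(2)}/\epsilon)$. Its label is $1$ with probability $q(b+u_k)$.
- An input with zero logits, which carries the remaining probability.

Here $b_0,b_1$ come from Lemma 2, $\nu_k^\pm$ are the positive and negative parts of the measures in Lemma 3, and $\epsilon>0$ is small. If $\gamma W=0$, omit the second group and the parameter $\theta^{(2)}$.

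*The assumptions.* Every Jacobian has norm at most $G$, and all second derivatives are bounded. So Assumptions 1 and 2 hold, with $\sigma^2=2G^2$.

At a common temperature, all clients have the same first two gradient coordinates. Because $q$ is Lipschitz and the support is finite, client $k$'s last coordinate is
$$
\frac G3\,\mathrm{sech}^2(\theta^{(2)}/\epsilon)\,\big(h_k(u)-h_k(u_k)+o(1)\big)\qquad(\epsilon\to0),
$$
uniformly in $\theta$ and $u$. Fix $\epsilon$ small enough that this has magnitude at most $\gamma/2$. Any two clients' gradients then differ by at most $\gamma$, which gives (3) and $\Gamma\le\gamma$.

*The gradient at the origin.* Direct differentiation gives
$$
\nabla F_\tau(0)=-\frac G3\Big(r_0(u),\ r_1(u),\ \sum_kp_kh_k(u_k)\Big).
$$
By Lemmas 2 and 3, $\|\nabla F_\tau(0)\|\ge cR(\tau)\ge cR(\bar\tau)$ for every $\tau$.

*The iterates.* The choice of labels makes $\nabla\Phi(0)=0$. The function $\Phi$ is a sum of univariate functions, each strictly convex in $\theta^{(j)}$ or in $\tanh(\theta^{(2)}/\epsilon)$. Hence $\Phi-\Phi(0)$ is nonnegative and bounded away from zero outside every neighborhood of $0$.

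Inequality (10), with $\Psi=\Phi$ and $B=0$, gives
$$
\max_{t\le T}\ \mathbb E\Phi(\theta_t)-\Phi(0)=O(\beta^2T)\to0.
$$
So $\theta_t\to0$ in probability, uniformly over $t\le T$.

All parameter-dependent logits are positive near $0$, and $q$ is Lipschitz. Therefore $\sup_\tau\|\nabla F_\tau(\theta)-\nabla F_\tau(0)\|\to0$ as $\theta\to0$. Since all gradients are bounded by $\sqrt2G$, both lower bounds follow.

*The constant $\bar\rho^2$.* Let $\theta\in\mathbb R$, and give client $k$ a single input with $a=a_k+\iota_k\theta$. If $\tau_k=1$, take $a_k=\iota_k=0$. Otherwise, let $a_k$ maximize $|s_{\tau_k}-s_1|$, which is continuous, not identically zero, and vanishes at $\pm\infty$. Put
$$
\iota_k=\frac{\rho_k}{s_{\tau_k}(a_k)-s_1(a_k)}.
$$
Let the label be $1$ with probability $s_{\tau_k}(a_k)$.

The residual has magnitude at most $\rho_k$ for every $\theta$. Moreover, $\Phi'(0)=0$ and $F'(0)=-\bar\rho$. The claim is trivial if $\bar\rho=0$. Otherwise $\Phi$ is strictly convex, and the preceding argument for the iterates gives the limit $\bar\rho^2$. ∎

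### G. Proof of Theorem 3

Let $d=\min\{1,\lambda\}$, which we may assume is positive, and let $g=\min\{G,\Gamma/(2\sqrt\alpha\,d)\}$. For $\theta\in\mathbb R$, put $a=a_0+g\theta$ with $a_0=\Lambda_0+1$. Use logits $(xa,0,\dots,0)$ on input $x$, and let label $1$ always have probability $s_1(a_0)$.

A type-I client has $x=1$ with probability $1/5$. A type-II client has $x=\tau_a$ with probability $1/(5\tau_a)$. In both cases, $x=0$ otherwise.

In the benign instance, every client has type I. In the attacked instance, the attackers have type II and the others have type I. In both instances, every client descends along the same function $\frac g5(s_1(a)-s_1(a_0))$ with step size $\beta$. Hence $\hat\theta$ has the same law in both.

Let $\Delta(a)=s_1(\tau_aa)-s_1(a)$. The two temperature-$1$ objectives satisfy
$$
F_{\rm ben}'=\frac g5\big(s_1(a)-s_1(a_0)\big),\qquad F_{\rm att}'=F_{\rm ben}'+\frac{\alpha g}{5}\Delta(a).
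$$
By (6), $|\Delta|\le8d$, so the heterogeneity is at most $\alpha(8gd/5)^2\le\Gamma^2$. The mean squared Jacobian is at most $g^2\le G^2$ for each client.

By (11), $|\Delta(a_0)|\ge c_2d$ for an absolute constant $c_2>0$, and $\Delta$ is $\frac32$-Lipschitz. If $|a-a_0|\le c_2d/3$, then $|F_{\rm att}'-F_{\rm ben}'|\ge c\alpha gd$. Otherwise,
$$
|F_{\rm ben}'|=\tfrac g5\,|s(1+a-a_0)-s(1)|\ge cgd.
$$
Thus $|F_{\rm ben}'|^2+|F_{\rm att}'|^2\ge c\alpha^2g^2d^2$ at every $\theta$. Take expectations at $\hat\theta$ and use $\alpha^2g^2d^2=\min\{\alpha^2G^2d^2,\alpha\Gamma^2/4\}$ to conclude. ∎
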